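\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Asymptotic Price of User-Level Gaussian Differential Privacy in Filtering and Control of Nonlinear Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trusted aggregator observes $n$ agents for $T$ periods and publishes, in real time, an estimate of their aggregate state or a common control signal. We require Gaussian differential privacy with parameter $\mu$ for the entire record of each agent. For two families of nonlinear models with known laws, we determine the exact limit of the best cost over all causal mechanisms as $n\to\infty$ and $T/(n\mu^2)\to\lambda\in(0,\infty)$. The first family consists of independent, partially observed agents of finitely many classes, whose signals are stationary with a trivial remote past and whose targets have finite variance. It also yields the optimal private LQG cost for the class averages of stable linear agents. The second consists of identical, fully observed finite Markov chains with smooth mean-field interaction, started at an equilibrium and regulated around it. This equilibrium must be stabilizable but may be unstable. In both cases the price of privacy is the value of one convex problem in a Hardy space. It is approached by summing filtered nonlinear features of the individual records, adding white Gaussian noise, and filtering linearly. For identical independent agents, the weak and strong privacy limits are governed by the $H^1$ norm and the Hankel norm of a single transfer function.
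\end{abstract}

\section{Introduction}

Traffic operators, utilities and health agencies follow the same people for long periods, and what they publish or broadcast depends on each of these people at every step. Differential privacy \cite{DMNS} offers a participant a simple promise: the published signal would have been almost the same had she reported nothing. A designer who makes this promise needs to know how much performance it costs, for how long it can be kept, and which architecture keeps it most cheaply.

Degue and Le Ny \cite{DL}, building on \cite{LP}, showed that combining the agents' signals before adding noise, and filtering afterwards, can be much better than perturbing each signal. They computed the best static combination by semidefinite programming, for Kalman filtering and for LQG control. Their work leaves three questions. First, the agents are linear and Gaussian, and nonlinear systems are proposed for future research. Second, the guarantee covers deviations of bounded energy, whereas the energy of a whole record usually grows with the horizon. Their epidemic example meets this difficulty and avoids it by assuming that a person falls sick only once. Third, the design is optimal within one architecture, and no bound is given for other mechanisms.

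Other work on private control includes input perturbation for linear systems \cite{Yazdani} and an exact LQG solution when privacy is measured by directed information \cite{Tanaka}. For nonlinear systems, private observers are constructed in \cite{LeNy}, and private learning of controls for population processes is studied in \cite{YZN}. Weng and Nekouei \cite{WN} describe optimal private estimation and control of nonlinear systems as largely open. They derive dynamic programming equations for fusion under a sum of per-step R\'enyi losses and optimize a parametric policy numerically. For streams of bounded data, factorization mechanisms have been analyzed in detail \cite{FHU}, also at the user level \cite{Kalinin}. On the side of lower bounds, fingerprinting arguments \cite{BUV,DSSUV} apply to all mechanisms and give orders of magnitude. Gaussian noise is known to be nearly optimal for unbiased mean estimation \cite{NT}, and asymptotically optimal among additive noises in high dimension for small $\delta$ \cite{WBP}. These results do not give the optimal cost of filtering or controlling a specified dynamic population.

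This paper answers the three questions together, for large populations and under Gaussian differential privacy \cite{DRS}. The models are stated in Section~\ref{sec:problem}. The relevant parameter is $\lambda=\lim T/(n\mu^2)$. Section~\ref{sec:filter} treats independent stationary agents with a trivial remote past. For identical agents, Theorem~\ref{thm:filter} and Proposition~\ref{prop:forms} show that the least mean square error per agent exceeds its non-private value, in the limit, by exactly
\begin{equation}\label{eq:intro}
\inf_{H\in H^2}\ \|L-H\|_{H^2}^2+\lambda\|H\|_{H^1}^2 .
\end{equation}
Here $L$ maps the nonlinear innovations of one agent to the output of its optimal filter. No linearity, Gaussianity, Markov property or contraction is assumed. Section~\ref{sec:control} obtains the LQG cost for stable linear agents as a corollary. It then proves the corresponding formula for interacting finite Markov chains, such as epidemics with reinfection, around a stabilizable equilibrium that may be unstable (Theorem~\ref{thm:inter}). All these results are asymptotic and concern known models. We do not determine the exact optimum under a single $(\epsilon,\delta)$ constraint.

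The main step is a lower bound that loses no constant. Like a fingerprinting argument, it correlates the output with the data of one agent, and like \cite{RZ} it bounds this correlation by a relative entropy. We test only the residual left after subtracting the best linear response, through a noncausal filter supplied by Nehari's theorem. When agents interact, each one also leaves a trace in the records of the others. A leave-one-out (cavity) computation shows that this trace cancels exactly.

We close with notation. The Euclidean and Frobenius norms are $|\cdot|$, and $C$ denotes constants independent of $n$. A \emph{filter} is a series $\Phi=\sum_{j\in\mathbb Z}\Phi[j]\tau^j$ with real matrix coefficients, where $\tau$ is the unit delay, so $(\Phi a)_t=\sum_j\Phi[j]a_{t-j}$. We also view it as a function on the unit circle. We write $\Phi^*=\sum_j\Phi[j]^\top\tau^{-j}$, $\ip\Phi\Psi=\sum_j\Tr(\Phi[j]^\top\Psi[j])$, $\|\Phi\|^2=\ip\Phi\Phi$, and $[\Phi]_+$ for the part with $j\ge0$. The causal filters with $\|\Phi\|<\infty$ form $H^2$, and those with summable coefficients form $\mathcal A$. A filter is \emph{finite} if it has finitely many nonzero entries in total. The $H^1$ norm $\|\Phi\|_1$ is the mean of the nuclear norm over the circle. Signals on $\{1,\dots,T\}$ are extended by zero, and $\Eb\,a=T^{-1}\sum_{t=1}^T\E a_t$.

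\section{Problem Statement}\label{sec:problem}

\subsection{Estimation and Control for a Population}

At each time $1\le t\le T$, agent $i$ reports $y_{i,t}$ and the aggregator then publishes $o_t$. These variables take values in standard Borel spaces. The estimate $\hat z_t$ or control $u_t$ is a function of $o_{1:t}$. We fix $\mu>0$ and let
\begin{equation}\label{eq:regime}
n\to\infty,\qquad T/(n\mu^2)\to\lambda\in(0,\infty).
\end{equation}

\emph{Model I (independent agents).} There are $\nu$ classes. Class $k$ has $n_k$ members, with $n_k/n\to\pi_k>0$, and we write $i\in k$ for membership. The agents are independent. Agent $i$ carries a stationary process $(y_{i,t},z_{i,t})_{t\in\mathbb Z}$ whose law depends only on its class, where $z_{i,t}\in\mathbb R^q$ has zero mean and finite variance. We assume that $\bigcap_t\sigma(y_{i,s}:s\le t)$ is trivial. This includes stable linear systems, finite irreducible aperiodic hidden Markov models, and all stationary causal functions of iid noise. The cost is
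\[
\Eb|z-\hat z|^2,\qquad z_t=n^{-1/2}\textstyle\sum_i z_{i,t}.
\]

\emph{Model II (interacting agents).} There is one class. The state $x_{i,t}$ is one of the standard basis vectors of $\mathbb R^m$, and $\bar x_t=n^{-1}\sum_ix_{i,t}$. Given the past, the agents move independently, from $a$ to $b$ with probability $A(b|a;\bar x_t,u_t)$. They report their transitions $y_{i,t}=(x_{i,t-1},x_{i,t})$. The control lies in a compact convex neighborhood $\mathcal U$ of $0$, and $u_0=0$. We assume the following.
\begin{itemize}
\item Each function $A(b|a;\cdot,\cdot)$ is $C^2$, and is either identically zero or everywhere positive, on the product of the simplex and $\mathcal U$.
\item There is a probability vector $p$ such that the column-stochastic matrix $A_0=A(\cdot|\cdot;p,0)$ is irreducible and aperiodic, with $A_0p=p$.
\item The initial states are deterministic and $\sqrt n|\bar x_0-p|\to0$.
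\end{itemize}
Examples are compartmental epidemics with reinfection and imported cases, and loads that respond randomly to a broadcast signal \cite{Meyn}. Let $X_t=\sqrt n(\bar x_t-p)$ and $U_t=\sqrt n\,u_t$. Matrices acting on $X_t$ are restricted to the space of vectors with zero sum, on which $A_0$ is stable. The control cost is
\begin{equation}\label{eq:cost}
\Eb\,[X^\top QX+U^\top RU],\qquad Q\succ0,\ R\succ0.
\end{equation}
In the estimation version, $u=0$ and the target is $z_t=C_zX_t$ for a given matrix $C_z$.

\subsection{Differential Privacy Constraint}

A \emph{mechanism} is any sequence of probability kernels $M_t(\,\cdot\,|y_{1:t},o_{1:t-1})$ for the outputs. A report may be the blank symbol $\perp$. In closed loop the reports react to the outputs, so privacy should be required against adaptive inputs, as in \cite{Denisov}. An \emph{environment} $\vartheta$ is any sequence of measurable maps $y_t=\vartheta_t(o_{1:t-1})$. Let $\vartheta^{-i}$ be the same environment with every report of agent $i$ replaced by $\perp$. Thus an agent who opts out stops reporting but remains in the population.

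\begin{defn}\label{def:dp}
A mechanism is \emph{$\mu$-private} if, for all $\vartheta$ and $i$, the laws of $o_{1:T}$ under $\vartheta$ and $\vartheta^{-i}$ are the images of $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ under a common probability kernel.
\end{defn}

This is Gaussian differential privacy \cite{DRS} at the user level. It is a worst-case requirement, which holds whether or not the model is correct. It implies $(\epsilon,\delta)$-differential privacy when $\mu=1/\kappa_{\delta,\epsilon}$, in the notation of \cite{DL}.

The relative entropy between the two laws is at most $\mu^2/2$. Our models are mixtures of environments, so the chain rule gives
\begin{equation}\label{eq:KL}
\sum_{t=1}^T\E\,\KL\big(M_t(\cdot|y_{1:t},o_{1:t-1})\,\big\|\,M_t(\cdot|y^{-i}_{1:t},o_{1:t-1})\big)\le\frac{\mu^2}2,
\end{equation}
where $y^{-i}$ has $\perp$ in position $i$.

\begin{rem}
The lower bounds use only \eqref{eq:KL}. The theorems therefore also hold for $(\mu^2/2)$-zero-concentrated privacy \cite{BS}. Suppose instead that adjacency means replacing one record by any other, which corresponds to $\rho_i=\infty$ in \cite{DL}. The lower bounds still hold, with a fixed record in place of $\perp$, and the mechanism below is $2\mu$-private. The price of privacy is then determined within a factor of four.
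\end{rem}

\subsection{A Two-Stage Mechanism for Whole Records}\label{sec:mech}

Let $f_{i,t}$ be a uniformly bounded vector of features computed from $y_{i,1:t}$, equal to zero for blank reports. For each class, let $G_k$ be a finite causal filter of degree at most $j_0$. Let $\beta$ bound its output for all inputs obeying the bound on the features. Agent $i\in k$ \emph{retires} at the first time $t$ such that
\begin{equation}\label{eq:retire}
\sum_{s<t}|(G_kf_i)_s|^2>n_k\lambda\mu^2-(j_0+1)\beta^2 .
\end{equation}
The right side is $(\pi_k+o(1))T$. Let $\tilde f_i$ equal $f_i$ before retirement and zero from then on. The mechanism publishes
\begin{equation}\label{eq:mech}
o_t=\sum_kn_k^{-1/2}\sum_{i\in k}(G_k\tilde f_i)_t+\sqrt\lambda\,\zeta_t,
\end{equation}
where $\zeta$ is standard white Gaussian noise. The second stage is a linear filter applied to $o$. Retirement is a form of individual privacy accounting \cite{FZ}, and the next lemma is an instance of fully adaptive composition \cite{ST}.

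\begin{lem}\label{lem:private}
The mechanism \eqref{eq:mech} is $\mu$-private.
\end{lem}

\begin{proof}
From its last active period onwards, an agent contributes at most $j_0+1$ nonzero terms. Hence $\sum_t|(G_k\tilde f_i)_t|^2\le n_k\lambda\mu^2$ for every record. Given $o_{1:t-1}$, the means of $o_t$ under $\vartheta$ and $\vartheta^{-i}$ thus differ by a vector $\Delta_t$ with $\sum_t|\Delta_t|^2\le\lambda\mu^2$. Append one Gaussian observation whose shift makes this an equality. By successive conditioning, the log-likelihood ratio has moment generating function $\exp(\theta(\theta-1)\mu^2/2)$ under $\vartheta^{-i}$, as it does for the pair $\mathcal N(\mu,1),\mathcal N(0,1)$. The likelihood ratio is a sufficient statistic, so the two experiments are equivalent. Now discard the appended observation.
\end{proof}

\section{Differentially Private Filtering}\label{sec:filter}

\subsection{A Scalar Example}

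Suppose that each person moves independently between a healthy and an infected state, following a Markov chain with second eigenvalue $a\in(0,1)$. Let $z_{i,t}$ be the centered infection indicator, observed directly, and let $\sigma^2$ be its variance. A person changes state a number of times proportional to $T$, so counting only new cases does not give a sensitivity independent of the horizon.

A static first stage releases the noisy sum of the indicators. If each record is capped near its typical energy $\sigma^2T$, the noise added to $z_t$ has variance $\lambda\sigma^2$. The error after Kalman filtering is then asymptotic to $\lambda\sigma^2$ as $\lambda\to0$.

In \eqref{eq:intro} we have $L=\sigma\sqrt{1-a^2}/(1-a\tau)$. By Theorem~\ref{thm:filter} and Proposition~\ref{prop:forms} below, the optimal error is asymptotic to
\[
\lambda\|L\|_1^2=\lambda\sigma^2(1-a^2)\Big(\sum_{j\ge0}\binom{2j}{j}^2(a/4)^{2j}\Big)^2 .
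\]
This is about $11$ times smaller for $a=0.99$, and the ratio is unbounded as $a\to1$. Input perturbation, by contrast, is asymptotically no better than collecting no data (Corollary~\ref{cor:local}).

\subsection{Design of the Two Stages}

Let $L=[L_1\ \cdots\ L_\nu]\in H^2$ have one block of columns per class. A subscript $k$ on a filter always denotes its $k$th block of columns. Let $N=I-K$, where $K\in\mathcal A$ is square and $K[0]=0$. The filter $K$ will describe the interaction. Define
\begin{equation}\label{eq:V}
V(L,N,\lambda)=\inf\big\{\|\Theta\|^2+\lambda\|F\|^2:\ L=FG+\Theta N,\ \ \|G_k\|^2\le\pi_k\ \text{for all }k\big\}.
\end{equation}
The infimum is over $F,\Theta\in H^2$ and finite causal $G$ with any number of rows. Here $G$ is the first stage, $F$ is the second, and $\Theta$ maps the fluctuations of the population to the estimation error. When $N=I$ we allow countably many columns.

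Call $(\Phi,c)$ a \emph{certificate} if $\Phi$ is a finite filter, not necessarily causal, $c_1,\dots,c_\nu>0$, and
\begin{equation}\label{eq:cert}
\sum_k\Phi_k\Phi_k^*/c_k\preceq\lambda I\quad\text{on the unit circle}.
\end{equation}
Its value is
\[
\mathcal D(\Phi,c)=2\ip L\Phi-\|[\Phi N^*]_+\|^2-\sum_k\pi_kc_k .
\]

\begin{lem}\label{lem:dual}
Let $L\in\mathcal A$ have finitely many columns. Then $V(L,N,\lambda)$ is the supremum of $\mathcal D$ over all certificates. The infimum \eqref{eq:V} is unchanged if we require $F,\Theta\in\mathcal A$ and $\|G_k\|^2<\pi_k$.
\end{lem}

\begin{proof}
For a feasible triple and a certificate,
\begin{align*}
2\ip L\Phi&=2\sum_k\ip{G_k}{F^*\Phi_k}+2\ip\Theta{[\Phi N^*]_+}\\
&\le\sum_k\pi_kc_k+\lambda\|F\|^2+\|\Theta\|^2+\|[\Phi N^*]_+\|^2 .
\end{align*}
Thus $\sup\mathcal D\le V$. Let $v(L',\gamma)$ be the restricted infimum of the statement, with $L'\in\mathcal A$ and $\gamma\in(0,\infty)^\nu$ in place of $L$ and $\pi$. It remains to prove $v(L,\pi)\le\sup\mathcal D$.

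The function $v$ is convex. Indeed, two feasible triples combine into
\[
F=[\sqrt\theta F'\ \ \sqrt{1-\theta}F''],\qquad
G=\begin{bmatrix}\sqrt\theta G'\\ \sqrt{1-\theta}G''\end{bmatrix},\qquad
\Theta=\theta\Theta'+(1-\theta)\Theta''.
\]
Taking $\Theta=0$ and $G$ a small multiple of $I$ gives $v(L',\gamma)\le C\|L'\|^2$ for $\gamma$ near $\pi$. Hence $v$ is continuous at $(L,\pi)$ for the $H^2$ norm, and has a subgradient $(2\Psi,-c)$ there, with $\Psi\in H^2$. Monotonicity in $\gamma$ gives $c\ge0$. For all $F,\Theta\in\mathcal A$ and finite causal $G$, it follows that
\[
\|\Theta\|^2+\lambda\|F\|^2\ge v(L,\pi)+2\ip\Psi{FG+\Theta N-L}-\sum_kc_k(\|G_k\|^2-\pi_k).
\]
Taking $F=0$, $G=0$ and letting $\Theta$ tend to $[\Psi N^*]_+$ gives $v(L,\pi)\le\mathcal D(\Psi,c)$. Taking $\Theta=0$ and multiplying $F$ and $G$ by a large scalar gives
\[
2\ip\Psi{FG}\le\lambda\|F\|^2+\sum_kc_k\|G_k\|^2 .
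\]
Increase each $c_k$ by an arbitrarily small amount, to make it positive. With $F$ a column and $G$ a row, the last inequality says that the block Hankel matrix $(\Psi'[j+l])_{j,l\ge0}$ of $\Psi'=[\Psi_k/\sqrt{c_k}]_k$ has operator norm at most $\sqrt\lambda$.

The matrix Nehari theorem \cite[Ch.~2]{Peller} states that this norm is the least supremum, over the circle, of the operator norm of a function with causal part $\Psi'$, and that the minimum is attained. Taking real parts of the coefficients preserves the bound. So some $\Phi$ with $[\Phi]_+=\Psi$ satisfies \eqref{eq:cert} almost everywhere. Its Fej\'er means are finite and satisfy \eqref{eq:cert}, and their causal parts tend to $\Psi$ in $H^2$. Since $\mathcal D$ depends only on the causal part, and does so continuously, the lemma follows.
\end{proof}

\subsection{A Lower Bound for All Mechanisms}

We first bound the correlation that a given relative entropy can create.

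\begin{lem}\label{lem:DV}
Let $\xi$ be a bounded signal adapted to a filtration $(\mathcal F_t)$, and let $W$ be bounded and predictable. Suppose that, under a law $\QQ$, $\xi_t$ has mean zero and covariance $W_t$ given $\mathcal F_{t-1}$. Put $\widetilde W_t=(\xi_t\xi_t^\top+2W_t)/3$. If the signal $a$ is $\mathcal F_0$-measurable and square integrable under a law $\PP$, then
\[
\E_\PP\sum_ta_t^\top\xi_t\le\KL(\PP\|\QQ)+\frac12\E_\PP\sum_ta_t^\top\widetilde W_ta_t .
\]
\end{lem}

\begin{proof}
We use Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ \cite{Delyon}. It holds because the logarithm of the ratio of the right side to the left vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. By successive conditioning, $Y=\sum_t(a_t^\top\xi_t-\frac12a_t^\top\widetilde W_ta_t)$ satisfies $\E_\QQ e^Y\le1$. Now apply $\E_\PP Y\le\KL(\PP\|\QQ)+\log\E_\QQ e^Y$.
\end{proof}

The lower bound is stated under three conditions, which we will verify in both models. Consider a sequence of populations and mechanisms, and let $\PP$ be the joint law of reports and outputs. Let $\mathcal G_t=\sigma(y_{1:t},o_{1:t})$. Let $\mathcal O_i$ be generated by all outputs and all reports of the agents other than $i$. For signals indexed by agents, write $a_i\approx b_i$ if $a_i-b_i$ is uniformly bounded and $n^{-1}\sum_i\Eb|a_i-b_i|\to0$. Filters with summable coefficients preserve this relation.

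We are given vectors $\xi_{i,t}$, whose dimension is fixed within each class, and a $(\mathcal G_t)$-adapted error signal $e$. Let $w_t$ stack the vectors $w_{k,t}=n_k^{-1/2}\sum_{i\in k}\xi_{i,t}$, and let $L\in\mathcal A$.

\begin{itemize}
\item[(H1)] The $\xi_{i,t}$ are uniformly bounded and $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, they are independent, with mean zero and covariances $W_{i,t}$. For each $k$, $\Eb|n_k^{-1}\sum_{i\in k}W_i-I|\to0$.
\item[(H2)] For each $i$ there is a law $\QQ_i$ under which $\xi_{i,t}$ has mean zero and covariance $W_{i,t}$ given $\mathcal O_i$ and $y_{i,1:t-1}$. For each $k$,
\[
\frac2T\sum_{i\in k}\KL(\PP\|\QQ_i)\le\frac{\pi_k}\lambda+\|K_k\|^2+o(1).
\]
\item[(H3)] There are $\mathcal O_i$-measurable signals $w^{(i)}$ and $e^{(i)}$ such that, for $i\in k$,
\[
\sqrt{n_k}\,(w-w^{(i)})\approx N_k\xi_i,\qquad\sqrt{n_k}\,(e-e^{(i)})\approx L_k\xi_i .
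\]
\end{itemize}

By (H1), the $\xi_{i,t}$ are orthogonal for distinct pairs $(i,t)$, and $\E|w_t|^4\le C$. For two-sided filters $\Psi,\Psi'$ with summable coefficients, it follows that
\begin{equation}\label{eq:iso}
\Eb(\Psi w)^\top(\Psi'w)\to\ip\Psi{\Psi'},\qquad
\frac1{n_k}\sum_{i\in k}\Eb(\Psi\xi_i)^\top(\Psi'\xi_i)\to\ip\Psi{\Psi'} .
\end{equation}
For signals with uniformly bounded second moments, truncating to $\{1,\dots,T\}$ between two such filters changes time averages by $o(1)$.

\begin{prop}\label{prop:lower}
If (H1)--(H3) hold and $\Eb|e|^2$ is bounded, then
\[
\lim_{\ell\to\infty}\liminf_{n\to\infty}\Eb\min(|e|^2,\ell^2)\ge V(L,N,\lambda).
\]
\end{prop}

\begin{proof}
Fix a certificate $(\Phi,c)$. Let $\Theta=[\Phi N^*]_+$, which is finite, and $H=L-\Theta N$. For $\ell\ge2$, let $\psi$ be the projection onto the ball of radius $\ell$. Set
\[
r=\Theta w-e,\qquad\rho_t=\psi(r_t).
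\]
We write $\mathrm{err}$ for terms of the form $o(1)+O(\ell^{-2})$. The first part vanishes as $n\to\infty$ for fixed $\ell$, and the constant in the second is independent of $n$ and $\ell$.

Fix a class $k$ and define the test signal
\[
a=b+h,\qquad b=\frac{\Phi_k^*\rho}{\lambda c_k},\qquad h=K_k^*w .
\]
For $i\in k$, define $r^{(i)},\rho^{(i)},a^{(i)}$ by the same formulas from $w^{(i)},e^{(i)}$. They are $\mathcal O_i$-measurable.

\emph{Step 1: removing one agent.} By (H3), $\sqrt{n_k}(r^{(i)}-r)\approx H_k\xi_i$. Since $\psi$ is $1$-Lipschitz, $\sqrt{n_k}(\rho^{(i)}-\rho)$ is bounded uniformly in $n$ and $\ell$. For large $n$ it equals $\sqrt{n_k}(r^{(i)}-r)$ whenever $|r_t|\le\ell-1$. This fails with time-averaged probability $O(\ell^{-2})$, by Chebyshev's inequality. Therefore $\sqrt{n_k}(a^{(i)}-a)$ is uniformly bounded, and it differs from
\[
\Big(\frac{\Phi_k^*H_k}{\lambda c_k}-K_k^*N_k\Big)\xi_i
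\]
by $\mathrm{err}$ in absolute mean over $i$ and $t$. Since $K[0]=0$, we have $\ip{N_k}{K_k}=-\|K_k\|^2$. Hence \eqref{eq:iso} gives
\begin{equation}\label{eq:onsager}
\frac1{\sqrt{n_k}}\sum_{i\in k}\Eb\,a^{(i)\top}\xi_i
=\Eb\,a^\top w_k+\frac{\ip{H_k}{\Phi_k}}{\lambda c_k}+\|K_k\|^2+\mathrm{err}.
\end{equation}

\emph{Step 2: using privacy.} Apply Lemma~\ref{lem:DV} to $\QQ_i$, $\xi_i$ and $a^{(i)}/\sqrt{n_k}$, with $\mathcal F_t=\mathcal O_i\vee\sigma(y_{i,1:t})$. Sum over $i\in k$ and multiply by $2/T$. By (H2), twice the left side of \eqref{eq:onsager} is at most
\[
\frac{\pi_k}\lambda+\|K_k\|^2+\frac1{n_k}\sum_{i\in k}\Eb\,a^{(i)\top}\widetilde W_ia^{(i)}+o(1).
\]
Replacing $a^{(i)}$ by $a$ here costs $O(n^{-1/2})$. By (H1), the matrix $n_k^{-1}\sum_{i\in k}\widetilde W_i-I$ is bounded and tends to zero in time-averaged mean square. Since $a$ has bounded fourth moments, Cauchy--Schwarz shows that the quadratic term is $\Eb|a|^2+o(1)$.

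Now $\Eb\,h^\top w_k=0$, because $h_t$ involves only later values of $w$. Also $\Eb|h|^2\to\|K_k\|^2$. When we expand $a=b+h$, the terms $\|K_k\|^2$ therefore cancel, leaving
\[
2\Eb\,b^\top(w_k-h)+\frac{2\ip{H_k}{\Phi_k}}{\lambda c_k}\le\frac{\pi_k}\lambda+\Eb|b|^2+\mathrm{err}.
\]

\emph{Step 3: using causality.} Multiply by $\lambda c_k$ and sum over $k$. Since $w_k-h=N_k^*w$, Parseval's identity and \eqref{eq:cert} give
\[
2\Eb\,\rho^\top(\Phi N^*w)+2\ip H\Phi\le\sum_k\pi_kc_k+\Eb|\rho|^2+\mathrm{err}.
\]
The vector $\rho_t$ is $\mathcal G_t$-measurable, hence orthogonal to $w_s$ for $s>t$. We may thus replace $\Phi N^*$ by $\Theta$. Using \eqref{eq:iso} and $\ip H\Phi=\ip L\Phi-\|\Theta\|^2$, we obtain
\[
\Eb|\rho-\Theta w|^2\ge\|\Theta\|^2+2\ip H\Phi-\sum_k\pi_kc_k+\mathrm{err}=\mathcal D(\Phi,c)+\mathrm{err}.
\]
Finally, $|\rho-\psi(\Theta w)|\le\min(|e|,2\ell)$, and $\Eb|\Theta w-\psi(\Theta w)|^2=O(\ell^{-2})$ by the fourth moment bound. Let $n\to\infty$, then $\ell\to\infty$, and apply Lemma~\ref{lem:dual}.
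\end{proof}

\subsection{The Optimal Error for Independent Agents}

Consider an agent $i\in k$ in Model~I, and let $\mathcal Y_t=\sigma(y_{i,s}:s\le t)$. Its \emph{innovation space} consists of the square integrable $\mathcal Y_0$-measurable variables with conditional mean zero given $\mathcal Y_{-1}$. This space is separable, and the variables $f-\E[f|\mathcal Y_{-1}]$ with $f$ bounded are dense in it. By Gram--Schmidt, it has an orthonormal basis of bounded variables. Stack this basis in a column $\xi^\circ_{i,0}$, and let $\xi^\circ_{i,t}$ be its time shifts.

Because the remote past is trivial, the entries of $\xi^\circ_{i,s}$, $s\le t$, form an orthonormal basis of the centered variables in $L^2(\mathcal Y_t)$. So there is a unique $\Lambda_k\in H^2$ with
\[
\E[z_{i,t}|\mathcal Y_t]=(\Lambda_k\xi_i^\circ)_t .
\]
Define $L=[\sqrt{\pi_1}\Lambda_1\ \cdots\ \sqrt{\pi_\nu}\Lambda_\nu]$. Let $E^0$ be the $\pi$-weighted average over classes of $\E|z_{i,0}-\E[z_{i,0}|\mathcal Y_0]|^2$, which is the limiting error without privacy.

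\begin{thm}\label{thm:filter}
In Model~I, under \eqref{eq:regime}, the infimum of $\Eb|z-\hat z|^2$ over all $\mu$-private mechanisms converges to
\[
E^0+V(L,I,\lambda).
\]
This value is approached within any tolerance by a mechanism \eqref{eq:mech} followed by $\hat z=Fo$, with $F$ and $G$ independent of $n$.
\end{thm}

\begin{proof}
Fix $\eta>0$ and a finite causal $L'$ with $\|L-L'\|\le\eta$. Absorbing $L-L'$ into $\Theta$ shows that $V^{1/2}$ changes by at most $\eta$. Keep only the finitely many basis elements used by $L'$. This does not change $V(L',I,\lambda)$, since the other columns of $G$ and $\Theta$ can be set to zero.

Let $\xi_{i,t}=\E[\xi^\circ_{i,t}|y_{i,1:t}]$, in a version that is bounded everywhere. Its conditional mean given $y_{i,1:t-1}$ is zero. Stationarity and martingale convergence give $\E|\xi_{i,t}-\xi^\circ_{i,t}|^2\to0$ as $t\to\infty$. Together with the independence of the agents, this proves (H1). For the same reasons, $\bar z_t=\E[z_t|y_{1:t}]$ satisfies
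\begin{equation}\label{eq:approx}
\Eb|z-\bar z|^2\to E^0,\qquad\limsup\Eb|\bar z-L'w|^2\le\eta^2 .
\end{equation}
Every mechanism has $\Eb|z-\hat z|^2=\Eb|z-\bar z|^2+\Eb|\bar z-\hat z|^2$. As $\eta$ is arbitrary, it suffices to show that the least value of $\Eb|e|^2$, with $e=L'w-\hat z$, tends to $V(L',I,\lambda)$.

For the lower bound, we may assume that $\Eb|e|^2$ is bounded. Let $\QQ_i$ be the law obtained when the mechanism receives $\perp$ in place of $y_i$. Under it, $y_i$ is independent of $\mathcal O_i$, and \eqref{eq:KL} gives $\KL(\PP\|\QQ_i)\le\mu^2/2$. Thus (H2) holds with $K=0$. Deleting the term of agent $i$ from $w$ gives $w^{(i)}$, and $e^{(i)}=L'w^{(i)}-\hat z$ then satisfies (H3) for $L'$. Proposition~\ref{prop:lower} applies.

For the upper bound, take a nearly optimal triple for $L'$ as in Lemma~\ref{lem:dual}, with $\|G_k\|^2<\pi_k$. Use the features $f_i=\xi_i$. The mechanism is private by Lemma~\ref{lem:private}. A stationary process with a trivial remote past is ergodic, so $T^{-1}\sum_t|(G_k\xi_i^\circ)_t|^2\to\|G_k\|^2$ in $L^1$. The same holds for $\xi_i$. By \eqref{eq:retire}, the probability that a given agent retires tends to zero.

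Let $\tilde w$ be formed from the $\tilde f_i$ as $w$ is from the $\xi_i$. Retirement at time $t$ is decided before $y_{i,t}$ is seen. The vectors $\xi_{i,t}-\tilde f_{i,t}$ are therefore centered and independent across agents, and $\Eb|w-\tilde w|^2\to0$. With $\hat z=Fo$ we get
\[
e=\Theta w-\sqrt\lambda F\zeta+FG(w-\tilde w),
\]
so $\Eb|e|^2\to\|\Theta\|^2+\lambda\|F\|^2$.
\end{proof}

\begin{rem}
As long as $n,T\to\infty$, the lower bound uses only $\liminf T/(n\mu^2)\ge\lambda$, and the upper bound only $\limsup T/(n\mu^2)\le\lambda$. Moreover $V\to0$ as $\lambda\to0$, and the certificates $\Phi=L'$ show that $V\to\|L\|^2$ as $\lambda\to\infty$. In Model~I, privacy is thus asymptotically free when $T\ll n\mu^2$, and no private estimate improves asymptotically on $\hat z=0$ when $T\gg n\mu^2$.
\end{rem}

\begin{rem}
The lower bound of Theorem~\ref{thm:filter} holds with $\mu=\epsilon$ for $(\epsilon,\delta_n)$-private mechanisms if $\delta_n=o(n^{-1/2})$. Indeed, $\PP$ and $\QQ_i$ then have components of weight $1-\delta_n$ with likelihood ratio in $[e^{-\epsilon},e^\epsilon]$ \cite{KOV}, hence with relative entropy at most $\epsilon^2/2$ \cite{BS}. When $K=0$, the variable $Y$ of Lemma~\ref{lem:DV} used in Step~2 is $O(\sqrt n)$. Applying the entropy inequality to these components gives $\E_\PP Y\le\epsilon^2/2+o(1)$, which is all that Step~2 needs.
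\end{rem}

\begin{cor}\label{cor:local}
In Model~I, suppose that each agent passes its own record through a separate $\mu$-private mechanism, independently and without feedback. Then the least error of a causal estimate based on these messages tends to the prior variance $E^0+\|L\|^2$.
\end{cor}

\begin{proof}
Let $|\xi_{i,t}|\le\beta$, and let $a_t$ be the conditional mean of $\xi_{i,t}$ given all messages of agent $i$. Lemma~\ref{lem:DV}, applied to $a/\beta^2$, gives $\sum_t\E|a_t|^2\le\beta^2\mu^2$. By independence, the conditional mean of $L'w$ given all messages has time-averaged variance $O(1/T)$. Conclude with \eqref{eq:approx} and $\eta\to0$.
\end{proof}

\subsection{Explicit Forms of the Price}

For $N=I$, bounding the degrees of $F$ and $G$ and the number of columns turns \eqref{eq:V} into a semidefinite program in the Gram matrix of their coefficients. These programs have values decreasing to $V$. For one class, more can be said. Integrals below are means over the unit circle.

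\begin{prop}\label{prop:forms}
Let $\nu=1$. Assume that $N=I$, or that $L\in\mathcal A$ has finitely many columns.
\begin{enumerate}
\item $V=\inf_{\Theta\in H^2}\{\|\Theta\|^2+\lambda\|L-\Theta N\|_1^2\}$, and $V/\lambda\to\|L\|_1^2$ as $\lambda\to0$.
\item If $N=I$, then as $\lambda\to\infty$, $\lambda(\|L\|^2-V)$ tends to the squared operator norm, possibly infinite, of the Hankel matrix $(L[j+l])_{j,l\ge0}$.
\item If $N=I$ and $L$ has one row, then $V_{\rm nc}\le V\le36V_{\rm nc}$, where
\[
V_{\rm nc}=\inf_{\theta>0}\Big\{\int\min(|L|,\theta)^2+\lambda\Big(\int(|L|-\theta)_+\Big)^2\Big\}.
\]
\end{enumerate}
\end{prop}

In Model~I, $|L|^2$ is the spectral density of the output of the non-private filter of one agent. For a scalar target, this spectrum alone therefore determines the price within a universal factor.

\begin{proof}
1) The inequality $\|FG\|_1\le\|F\|\|G\|$ shows that $V$ is at least the stated infimum. A certificate satisfies $2\ip H\Phi\le2\sqrt{\lambda c}\,\|H\|_1\le c+\lambda\|H\|_1^2$. With $H=L-\Theta N$, this shows that the infimum is at least $\sup\mathcal D=V$. When $N=I$, general $L$ follows by finite approximation, since the square roots of both sides are $1$-Lipschitz in $L$. Taking $\Theta=0$ gives $V\le\lambda\|L\|_1^2$. Any $\Theta$ that does as well has $\|\Theta\|^2=O(\lambda)$, hence $\|\Theta N\|_1\to0$. This proves the limit.

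2) Replacing $F$ by $F/\lambda$ in \eqref{eq:V} gives
\[
\lambda(\|L\|^2-V)=\sup_{F,\ \|G\|\le1}\big\{2\ip L{FG}-\|F\|^2-\|FG\|^2/\lambda\big\}.
\]
This increases to the supremum without the last term, which is the squared Hankel norm.

3) If $H$ in \eqref{eq:intro} need not be causal, the best $H$ with a given $\int|H|$ is obtained by soft thresholding of $L$. Thus $V_{\rm nc}\le V$. For the converse we use a standard analytic cutoff from the interpolation theory of Hardy spaces \cite{Kis}. Let $O$ be the outer function with $|O|=\min(1,\theta/|L|)$ and $O(0)>0$. Then
\[
\|1-O\|^2\le2(1-O(0))\le-2\log O(0)\le\frac2\theta\int(|L|-\theta)_+ .
\]
Take $H=(1-O)^2L$. Then $|L-H|\le3\min(|L|,\theta)$ and $|H|\le\theta|1-O|^2+4(|L|-\theta)_+$, so $\|H\|_1\le6\int(|L|-\theta)_+$.
\end{proof}

\section{Differentially Private Control}\label{sec:control}

For a linear system $(\mathbf A,\mathbf B)$ with weights $Q,R$, let $P$ be the stabilizing solution of the algebraic Riccati equation. Put $S=R+\mathbf B^\top P\mathbf B$ and $K^c=-S^{-1}\mathbf B^\top P\mathbf A$. With $Y=\mathbf AX+\mathbf BU$, we have the classical identity
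\begin{equation}\label{eq:ric}
X^\top QX+U^\top RU+Y^\top PY=X^\top PX+|S^{1/2}(K^cX-U)|^2 .
\end{equation}

\subsection{Linear Agents}

Take the time-invariant linear Gaussian agents of \cite{DL}, in classes of sizes $n_k=\pi_kn$, with stable state matrices $A_k$ and input matrices $B_k$. Start them in their uncontrolled stationary laws. Let $X_t$ stack the vectors $n_k^{-1/2}\sum_{i\in k}x_{i,t}$, and let $U_t=\sqrt n\,u_t$. Then $X$ follows a linear system with $\mathbf A=\operatorname{diag}(A_k)$, with $\mathbf B$ stacking the $\sqrt{\pi_k}B_k$, and with a noise covariance $\mathbf W$ independent of $n$. Use the cost \eqref{eq:cost}, with $Q\succeq0$ allowed, plus the terminal term $T^{-1}\E X_{T+1}^\top PX_{T+1}$.

Write $X=X^0+X^u$, where $X^u$ is the response to the controls. The uncontrolled agents, with target $z=S^{1/2}K^cX^0$, form an instance of Model~I. Let $E^0$ and $L$ refer to this instance.

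\begin{cor}
For these stable linear agents, under \eqref{eq:regime}, the optimal cost over all $\mu$-private controllers converges to $\Tr(P\mathbf W)+E^0+V(L,I,\lambda)$.
\end{cor}

\begin{proof}
Summing \eqref{eq:ric} shows that the cost is $\Tr(P\mathbf W)+\Eb|z-\hat z|^2+O(1/T)$, where $\hat z=S^{1/2}(U-K^cX^u)$. The signals $U$ and $\hat z$ determine each other causally. Subtracting the known response to past controls from each nonblank report is a bijection of environments that commutes with $\vartheta\mapsto\vartheta^{-i}$. Private controllers thus correspond exactly to private estimators for the uncontrolled agents, and Theorem~\ref{thm:filter} applies.
\end{proof}

\subsection{Interacting Nonlinear Agents}

This reduction fails in Model~II. The control changes the law of the innovations, and the reports of the other agents depend on an agent who opts out.

Consider the functions of a possible transition $(a,b)$ that have mean zero under $A_0(\cdot|a)$ for every $a$. Let the column $\varphi(a,b)$ be an orthonormal basis of this space for the weights $p_aA_0(b|a)$. There is a matrix $D$ with $b-A_0a=D\varphi(a,b)$. Set
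\[
g_a(x,u)=\sum_bA(b|a;x,u)\varphi(a,b),\qquad
\Gamma_x=\sum_ap_a\partial_xg_a(p,0),\qquad\Gamma_u=\sum_ap_a\partial_ug_a(p,0),
\]
and note that $g_a(p,0)=0$. The linearization of the mean-field dynamics at $(p,0)$ is $\mathbf A=A_0+D\Gamma_x$, $\mathbf B=D\Gamma_u$. Define
\[
Z=(I-\tau A_0)^{-1}D,\qquad K=\tau\Gamma_xZ,\qquad N=I-K .
\]
These filters belong to $\mathcal A$ even when $\mathbf A$ is unstable.

\begin{thm}\label{thm:inter}
Consider Model~II under \eqref{eq:regime}.
\begin{enumerate}
\item If $(\mathbf A,\mathbf B)$ is stabilizable, the infimum of \eqref{eq:cost} over all $\mu$-private controllers converges to
\[
\Tr(D^\top PD)+V(S^{1/2}K^cZ,\,N,\,\lambda).
\]
\item If $u=0$ and $\mathbf A$ is stable, the infimum of $\Eb|C_zX-\hat z|^2$ over all $\mu$-private mechanisms converges to $V(C_zZ,N,\lambda)$.
\end{enumerate}
Both values are approached within any tolerance by \eqref{eq:mech} with features $\varphi(y_{i,t})$, followed by a linear time-invariant filter. Controls falling outside $\mathcal U$ are replaced by zero.
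\end{thm}

\begin{proof}
We prove 1), with $L=S^{1/2}K^cZ$, and give the changes for 2) at the end. Let
\[
\xi_{i,t}=\varphi(y_{i,t})-g_{x_{i,t-1}}(\bar x_{t-1},u_{t-1}),\qquad
\Xi_t=n^{-1/2}\sum_i\varphi(y_{i,t}),\qquad e=S^{1/2}(K^cX-U).
\]
The definition of $D$ and Taylor's formula give
\begin{equation}\label{eq:dyn}
X_t=A_0X_{t-1}+D\Xi_t,\qquad\Xi_t=w_t+\Gamma_xX_{t-1}+\Gamma_uU_{t-1}+d_t,
\end{equation}
where $|d_t|\le Cn^{-1/2}(|X_{t-1}|^2+|U_{t-1}|^2)$.

\emph{Lower bound.} Consider a subsequence of private controllers whose costs converge to a finite value. Then $\Eb(|X|^2+|U|^2)$ is bounded. So $\gamma_t=|\bar x_{t-1}-p|+|u_{t-1}|+1/n$ satisfies $\Eb\gamma\to0$. The matrix $n^{-1}\sum_iW_{i,t}$ is a continuous function of $(\bar x_{t-1},u_{t-1})$, equal to $I$ at $(p,0)$. This proves (H1).

Let $\bar x^{(i)}=\bar x-(x_i-p)/n$. This is a probability vector that depends only on the other agents. Define $\QQ_i$ by giving the mechanism $\perp$ in place of $y_i$, and letting the agents $j\ne i$ move with $\bar x^{(i)}$ in place of $\bar x$. Agent $i$ keeps its original kernel. Under $\QQ_i$, the outputs and the other agents evolve autonomously. Conditioning on $\mathcal O_i$ therefore leaves the kernel of agent $i$ unchanged, which is the first part of (H2).

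For a direction $v$, the score $\partial_xA(b|a;p,0)v/A_0(b|a)$ has conditional mean zero, and its coordinates in the basis $\varphi$ are $\Gamma_xv$. Its mean square is thus $|\Gamma_xv|^2$. Nonzero transition probabilities are bounded below, so we may expand the relative entropy to second order. The transitions of the agents $j\neq i$ at time $t$ contribute in total
\[
\frac1{2n}\big(|\Gamma_x(x_{i,t-1}-p)|^2+O(\gamma_t)\big).
\]
The chain rule and \eqref{eq:KL} now give
\[
\frac2T\sum_i\KL(\PP\|\QQ_i)\le\frac1\lambda+\sum_ap_a|\Gamma_x(a-p)|^2+o(1).
\]
For the stationary chain with matrix $A_0$, the state minus $p$ is the output of $Z$ driven by the white signal $\varphi$. The last sum is therefore $\|\Gamma_xZ\|^2=\|K\|^2$, and (H2) holds.

For (H3), note that $x_{i,t}-p=A_0(x_{i,t-1}-p)+D\xi_{i,t}+O(\gamma_t)$, so $x_i-p\approx Z\xi_i$. Replacing $\bar x$ by $\bar x^{(i)}$ in $e$ then gives the required $e^{(i)}$. Set
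\[
w^{(i)}_t=n^{-1/2}\sum_{j\ne i}\big(\varphi(y_{j,t})-g_{x_{j,t-1}}(\bar x^{(i)}_{t-1},u_{t-1})\big).
\]
Taylor's formula gives $\sqrt n(w_t-w_t^{(i)})=\xi_{i,t}-\Gamma_x(x_{i,t-1}-p)+O(\gamma_t)$. Hence $\sqrt n(w-w^{(i)})\approx N\xi_i$, and Proposition~\ref{prop:lower} applies.

To pass from $e$ to the cost, draw $t$ uniformly from $\{1,\dots,T-1\}$. The laws of $(X_t,U_t,w_{t+1},X_{t+1})$ are tight. Let $(X,U,w,X')$ be a weak limit along a further subsequence. It has finite second moments by Fatou's lemma, and $X'$ has the law of $X$. Since $\Eb|d|\to0$, \eqref{eq:dyn} gives $X'=\mathbf AX+\mathbf BU+Dw$. The fourth moment bound on $w_t$ and (H1) give $\E[w|X,U]=0$ and $\E ww^\top=I$. By \eqref{eq:ric},
\[
\E[X^\top QX+U^\top RU]=\Tr(D^\top PD)+\E|S^{1/2}(K^cX-U)|^2 .
\]
The left side is at most the limiting cost, by Fatou's lemma. The last term is $\lim_\ell\lim_n\Eb\min(|e|^2,\ell^2)$, which is at least $V(L,N,\lambda)$.

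\emph{Upper bound.} Take a nearly optimal triple from Lemma~\ref{lem:dual}, with $F,\Theta\in\mathcal A$ and $\|G\|<1$. Define the control recursively by
\[
S^{1/2}U=Fo+\tau\Theta\Gamma_uU .
\]
It is private by Lemma~\ref{lem:private}. We first study the loop without retirement, in which $o=G\Xi+\sqrt\lambda\zeta$. By \eqref{eq:dyn}, $X=Z\Xi+O(|X_0|)$ and $N\Xi=w+d+\tau\Gamma_uU+O(|X_0|)$. As long as the earlier controls have been admissible, $L=FG+\Theta N$ therefore gives
\begin{equation}\label{eq:loop}
\begin{split}
e&=\Theta(w+d)-\sqrt\lambda F\zeta+O(|X_0|),\\
X_{t+1}&=(\mathbf A+\mathbf BK^c)X_t-\mathbf BS^{-1/2}e_t+D(w_{t+1}+d_{t+1}).
\end{split}
\end{equation}
The matrix $\mathbf A+\mathbf BK^c$ is stable, so
\[
|X_t|+|U_t|\le C\max_{s\le t}\big(|w_s|+|\zeta_s|+|d_s|+|X_0|\big).
\]

Let $\mathcal E$ be the event that $|w_t|,|\zeta_t|\le n^{1/8}$ for all $t$. By Hoeffding's inequality and the Gaussian tail bound, its complement has probability at most $CT\exp(-n^{1/4}/C)$. For large $n$, induction on $t$ shows that on $\mathcal E$ we have $|X_t|+|U_t|\le Cn^{1/8}$ and $|d_t|=O(n^{-1/4})$, and that all controls are admissible. In particular (H1) holds.

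On $\mathcal E$, the pair $(X,U)$ is uniformly within $o(1)$ of the solution of \eqref{eq:loop} with $d=0$ and $X_0=0$. That solution has bounded fourth moments. Since $w$ and $\zeta$ are orthogonal, \eqref{eq:iso} and \eqref{eq:ric} show that its cost tends to
\[
\Tr(D^\top PD)+\|\Theta\|^2+\lambda\|F\|^2 .
\]

It remains to control retirement. Under the chain $A_0$, the sum in \eqref{eq:retire} is, up to a bounded term, an additive functional of the finite irreducible chain formed by $j_0+1$ consecutive transitions. Its stationary mean per step is $\|G\|^2<1$. For a finite irreducible chain, such an average exceeds its mean by a fixed amount with exponentially small probability \cite[Sec.~3.1]{DZ}. So the threshold is crossed with probability at most $Ce^{-T/C}$.

While $|X_t|+|U_t|\le Cn^{1/8}$, each transition probability is at most $1+o(1)$ times its value under $A_0$. The probability that $\mathcal E$ holds and a given agent crosses the threshold is therefore at most $Ce^{o(T)-T/C}$. The actual loop agrees with the loop without retirement until some agent crosses it. By a union bound, they agree throughout and $\mathcal E$ holds, except with probability $o(1/n)$. The cost per step is always at most $Cn$, so the exceptional event contributes $o(1)$. This proves 1).

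For 2), take $U=0$, $L=C_zZ$ and $e=C_zX-\hat z$. Since $\mathbf A$ is stable, the argument on $\mathcal E$ applies directly to $X_{t+1}=\mathbf AX_t+D(w_{t+1}+d_{t+1})$, and shows that $\Eb|X|^2$ is bounded. The verification of (H1)--(H3) is then unchanged, and Proposition~\ref{prop:lower} gives the lower bound. For the upper bound take $\hat z=Fo$. The first line of \eqref{eq:loop} and the retirement estimate still hold. The exceptional event has probability smaller than any power of $1/n$, while $\E|e_t|^4\le Cn^2$, so it is again negligible.
\end{proof}

By Proposition~\ref{prop:forms}, the price of privacy in the control problem is asymptotic to $\lambda\|S^{1/2}K^cZ\|_1^2$ as $\lambda\to0$. To first order, the interaction and any instability that it causes enter only through the non-private quantities $S$ and $K^c$.

\section{Conclusion}

For the two population models studied here, protecting whole records under Gaussian differential privacy has an exact asymptotic price, given by \eqref{eq:V}. The principle of \cite{DL}, to aggregate, add Gaussian noise and filter, is asymptotically optimal among all causal mechanisms once the first stage may use memory and nonlinear features of each record. The second stage can remain linear, even when it stabilizes an unstable nonlinear population. Open problems include rates of convergence in $n$, the exact constant under a single $(\epsilon,\delta)$ constraint, and agents that are both interacting and partially observed.

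\end{document}
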